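# On the Verification of Belief Programs That Only Sense

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Lakemeyer showed that verifying belief programs is undecidable, by reductions that use noisy physical actions and no sensing. We ask about the opposite case: a deterministic program, with rational constants, that only senses a world which never changes. The answer depends on how many hypotheses the agent entertains and on how its tests break ties.

With three hypotheses, it is undecidable whether the agent almost surely becomes certain, even in one fixed search domain. With two hypotheses, the reachable beliefs can still be dense in an interval. Nevertheless, if the tests of the program and the property break ties in a common direction, verification is decidable for PCTL formulas of any nesting depth whose unbounded until operators have probability bounds 0 or 1. Under the same conditions, the probabilities of unbounded until formulas can be approximated. The real sensors may differ from the agent's model of them. The condition on ties cannot be dropped: one equality test in a nested property makes the two-hypothesis problem undecidable.

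## 1 Introduction

Belief programs (Belle and Levesque 2015) extend GOLOG (Levesque et al. 1997) to agents with noisy actuators and sensors, and their tests refer to degrees of belief. Liu and Lakemeyer (2022; 2025) formulated the problem of verifying such programs against PCTL properties. They proved it undecidable under strong restrictions on the action theory, and decidable for properties with a bounded horizon and no nesting.

In both reductions of the 2022 paper, the agent is blind. It simulates a probabilistic automaton with its physical actions and never reads a sensor. This leaves a basic question: *is sensing by itself an obstacle to verification?*

Consider a robot that must find out which of two cupboards holds the coffee. The fluent $h\in\{0,1\}$ names the cupboard, and initially the robot considers both equally likely. Its sensor *sniff* reports $h$ correctly with probability $2/3$, and its sensor *peek* does so with probability $3/4$. Table 1 shows a possible program.

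```
1  while B(h=0) < 0.95 and B(h=1) < 0.95 do
2      if B(h=1) ≥ 0.5 then sniff else peek endIf
3  endWhile
```
*Table 1: A program that only senses.*

Two properties one might check are:

1. **P1**: the robot almost surely comes to believe in one of the cupboards to degree at least $0.95$;
2. **P2**: with positive probability, its belief in cupboard 1 reaches $0.974$.

Neither property has a bounded horizon. Moreover, the reachable beliefs are dense in an interval, because the likelihood ratios 2 and 3 are multiplicatively independent. So we cannot simply list the beliefs, or treat the accumulated evidence as an integer counter.

In this paper we prove three results for deterministic programs with rational constants that only sense.

- With three hypotheses, verification is undecidable for a fixed domain and a fixed almost-sure property (Theorem 1).
- With two hypotheses and unrestricted tests, it is undecidable for nested properties. One equality test suffices (Theorem 2).
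- With two hypotheses and tests that break ties in a common direction, it is decidable for all PCTL formulas whose unbounded until operators have bounds 0 or 1. The probabilities of unbounded until formulas can then also be approximated (Theorem 3).

The third result is the main one. It allows any number of sensors with arbitrary rational likelihoods, and the agent may be wrong about these likelihoods. Its core is a lemma stating that backward reachability terminates for any finite set of real translations guarded by bounded half-open intervals.

Section 2 recalls belief programs, and Section 3 defines the class we study. Section 4 contains the negative results and Section 5 the positive one. Sections 6 and 7 discuss related work and remaining questions.

## 2 Logical Foundation

We recall what we need from Liu and Lakemeyer (2022). As there, fluents are nullary, and sentences about them are interpreted in the decidable theory of the reals. We assume that all numerical constants are rational.

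### 2.1 Belief Programs

A belief program is a pair $\mathcal P=(\Sigma_0\cup\Sigma\cup \boldsymbol O(\boldsymbol B^f\wedge\Sigma'),\delta)$. The sentences $\Sigma_0$ constrain the real initial state. The action theory $\Sigma$ is the real one, and $\Sigma'$ is the one the agent believes. The initial belief distribution $f$ has finite support, and we call the fluent valuations in this support the *hypotheses*.

A sensing action has finitely many outcomes. An action theory specifies their likelihoods in each of finitely many *likelihood contexts*, which are disjoint and exhaustive fluent sentences. The outcome is drawn according to $\Sigma$, and the agent updates its belief by Bayes' rule according to $\Sigma'$. An outcome that the agent considered impossible leads to an inconsistent belief $\bot$, which persists and gives each test a fixed truth value.

A *test* is a Boolean combination of polynomial inequalities in terms $\boldsymbol B(\varphi)$, where $\boldsymbol B(\varphi)$ is the degree of belief in a fluent sentence $\varphi$. We only use that a test effectively defines a semialgebraic set of beliefs, so tests on expectation and confidence are covered too.

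The expression $\delta$ is *deterministic* if it is built from primitive programs and tests by sequence, **if** and **while**. It then has finitely many *control states*: the possible remaining programs, and two absorbing states for termination and failure. The control state and the belief determine the next action and the next control state. In particular, a program learns about an outcome only by testing its updated belief.

Each real world allowed by $\Sigma_0$ thus yields a Markov chain. Liu and Lakemeyer resolve choices by policies that see only the knowledge base. A deterministic program has no choices, so we use its unique execution and impose no condition on policies.

### 2.2 Temporal Properties

State formulas $\Phi$ and trace formulas $\Psi$ are given by

$$\Phi::=\beta\mid\neg\Phi\mid\Phi\wedge\Phi\mid \mathbf P_I[\Psi],\qquad \Psi::=\mathbf X\Phi\mid\Phi\,\mathbf U\,\Phi\mid\Phi\,\mathbf U^{\le k}\Phi,$$

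where $\beta$ is a test and $I\subseteq[0,1]$ is an interval with rational endpoints. We use the standard semantics and write $\mathbf F\Phi$ for $\mathrm{true}\,\mathbf U\,\Phi$. (The until of Liu and Lakemeyer also requires its left argument at the last position. The two versions are interdefinable.)

The *verification problem* asks whether $\mathcal P\models\Phi$, that is, whether $\Phi$ holds initially for every real world allowed by $\Sigma_0$.

**Definition 1.** A state formula is *qualitative* if in each subformula $\mathbf P_I[\Phi_1\mathbf U\Phi_2]$ the endpoints of $I$ lie in $\{0,1\}$.

There is no restriction on nesting, or on the intervals used with $\mathbf X$ and $\mathbf U^{\le k}$. Hence all bounded state formulas of Liu and Lakemeyer are qualitative, and so are **P1** and **P2**.

## 3 The Proposed Framework

### 3.1 Sensing Programs

**Definition 2.** A *sensing program* is a deterministic belief program all of whose primitive programs are sensing actions. It is *accurate* if $\Sigma=\Sigma'$ and $\Sigma_0$ allows exactly the hypotheses.

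Suppose there are two hypotheses $u_0,u_1$. A belief is *degenerate* if it is $\bot$ or is certain of one hypothesis. Any other belief $f$ is described by its log-odds $x=\log(f(u_1)/f(u_0))$, as in sequential analysis (Wald 1945). An outcome with believed likelihoods $p_0,p_1>0$ adds the *step* $\log(p_1/p_0)$ to $x$. Every other outcome makes the belief degenerate for good.

Let $x_0$ be the initial log-odds and let $\Gamma$ be the additive group generated by the steps. All reachable log-odds lie in $x_0+\Gamma$. The group $\Gamma$ is either cyclic or dense in $\mathbb R$.

As a function of $x$, a test is constant on the open intervals into which finitely many *thresholds* cut the line. Steps and thresholds belong to the set $\Lambda$ of logarithms of positive real algebraic numbers. This is a rational vector space with computable operations and decidable order. All positions on the line that our algorithm stores lie in $\Lambda$.

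By a *half-open interval* we always mean one of the form $[l,r)$, $[l,\infty)$, $(-\infty,r)$ or $\mathbb R$.

**Definition 3.** Let $\mathcal P$ be a sensing program with two hypotheses. The pair $(\mathcal P,\Phi)$ is *one-sided* if, for some numbering of the hypotheses, every test in $\mathcal P$ and $\Phi$ agrees on $x_0+\Gamma$ with a finite union of half-open intervals.

This condition is decidable, and the intervals are computable.

- If $\Gamma=g\mathbb Z$ with $g>0$, it always holds: take the union of $[x,x+g)$ over the points $x\in x_0+\Gamma$ that satisfy the test. The case $\Gamma=\{0\}$ is trivial.
- If $\Gamma$ is dense, it says that at each threshold in $x_0+\Gamma$ the test has the same value as immediately to the right.

Prime factorization and integer linear algebra decide whether $\Gamma$ is cyclic and whether a threshold lies in $x_0+\Gamma$.

For a Boolean fluent $h$, the condition holds whenever all tests are Boolean combinations of certainty tests and tests $\boldsymbol B(h=1)\ge r$. It also holds whenever no threshold lies in $x_0+\Gamma$.

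### 3.2 Odds Chains

**Definition 4.** An *odds chain* is a Markov chain on $(Q\times\mathbb R)\cup D$, where $Q$ and $D$ are finite and no transition leaves $D$. For each $q\in Q$, the line is partitioned into finitely many half-open *cells*. Each cell has one successor $q'\in Q$ and finitely many outcomes. From a state $(q,x)$ with $x$ in the cell, each outcome leads either to $(q',x+a)$, for a step $a$ attached to the outcome, or to a state of $D$ attached to it. All outcome probabilities are positive rationals, and all steps are logarithms of rationals.

A *path* is a sequence of transitions of positive probability.

**Lemma 1.** *For a one-sided pair $(\mathcal P,\Phi)$, the real worlds allowed by $\Sigma_0$ fall into finitely many computable types. For each type one can compute an odds chain that gives the same probabilities and truth values as the program. In it, each test of $\Phi$ holds, for each $q\in Q$, on a finite union of half-open intervals.*

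*Proof.* The real world does not change, so it matters only through the likelihood contexts of $\Sigma$ that it satisfies. These form its type. The theory of the reals decides which types are consistent with $\Sigma_0$.

Fix a type. Let $Q$ be the set of control states, and let $D$ consist of the pairs of a control state and a degenerate belief. Outcomes get their real probabilities, and those of probability zero are omitted. Termination and failure use the step 0. Finally, replace each test by its half-open version. This changes nothing on $(Q\times(x_0+\Gamma))\cup D$, which contains the initial state and is closed under transitions. ∎

## 4 Undecidability

Table 2 summarizes our results. We begin with the two negative ones.

| # | Hypotheses | Tests | Decidable |
|---|---|---|---|
| 1 | 3 | only $\boldsymbol B(\varphi)\ge r$, with Boolean connectives | No |
| 2 | 2 | arbitrary | No |
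| 3 | 2 | one-sided | Yes |

*Table 2: Verification of sensing programs against qualitative formulas.*

Both reductions start from the halting problem for two-counter machines with initially empty counters (Minsky 1967). Such a machine has three kinds of instruction. It can increment a counter and jump. It can test a counter, jumping to one instruction if the counter is zero and otherwise decrementing it and jumping to another. Or it can halt.

The first reduction uses a fixed *search domain*. The coffee is in one of three cupboards, $h\in\{0,1,2\}$, and the initial belief is uniform. The sensor $look_i$ finds the coffee with probability $3/4$ if $h=i$, and never finds it otherwise.

**Theorem 1.** *For accurate sensing programs over the search domain, it is undecidable whether $\mathcal P\models\mathbf P_{=1}[\mathbf F\bigvee_i\boldsymbol B(h=i)\ge1]$. This holds even if all program tests are Boolean combinations of $\boldsymbol B(h=1)\ge\frac14$ and $\boldsymbol B(h=2)\ge\frac14$.*

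*Proof.* The agent is certain exactly when it has found the coffee. We therefore follow the unique path on which every look fails. After $n_i$ looks into cupboard $i$, the belief is proportional to $(1,4^{-c_1},4^{-c_2})$, where $c_i=n_i-n_0$.

Suppose $c_1,c_2\ge0$ and let $i\in\{1,2\}$. Then $\boldsymbol B(h=i)\ge\frac13$ if $c_i=0$, and $\boldsymbol B(h=i)<\frac15$ otherwise. So we have two counters, with zero test $z_i:=(\boldsymbol B(h=i)\ge\frac14)$ and operations

$$inc_i:=look_i,\qquad dec_i:=look_0;\,look_{3-i}.$$

Programs have no jumps, so we first turn the machine into an arithmetic iteration, following Conway (1972). Let its instructions be $0,\dots,s-1$, starting at 0. Code instruction $j$ with counter values $k_1,k_2$ by $N=j+s\,2^{k_1}3^{k_2}$. Put $m=6s$ and write $2^{k_1}3^{k_2}=6y+t$ with $0\le t<6$. Then $N=my+r$, where $r=st+j<m$.

The remainder $r$ determines $j$ and which of $k_1,k_2$ vanish. Hence, unless $j$ halts, it determines the next instruction $j'$ and the factor $\kappa\in\{1,2,3,\frac12,\frac13\}$ by which $2^{k_1}3^{k_2}$ changes. The next code is $a_ry+b_r$, with natural numbers $a_r=6s\kappa$ and $b_r=j'+s\kappa t$. If $j$ halts, put $a_r=b_r=0$. Codes are positive, so the iteration started at $N=s$ reaches 0 iff the machine halts.

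Let $\delta_m:=inc_2$, and for $r<m$ define

```
δ_r :=  if z_1 then
            while ¬z_2 do dec_2; (inc_1)^(a_r) endWhile; (inc_1)^(b_r)
        else dec_1; δ_(r+1) endIf
```

where powers denote repetition. The program is

```
(inc_1)^s;
while ¬(z_1 ∧ z_2) do look_0; look_1; look_2; δ_0 endWhile
```

At the head of the outer loop, read the counters as $N=mc_2+c_1$. The three looks leave the counters unchanged. If $c_1\ge m$, then $\delta_0$ subtracts $m$ from $c_1$ and adds 1 to $c_2$, preserving $N$. If $c_1=r<m$, it replaces $(c_1,c_2)$ by $(a_rc_2+b_r,0)$, which is one step of the iteration. Thus the program terminates on our path iff the machine halts.

If it terminates, the path has positive probability and the agent never becomes certain on it. Otherwise every cupboard is searched infinitely often along the path, so the path has probability zero in each of the three worlds. ∎

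With two hypotheses there is only one odds ratio. It can still store two counters in its prime factors, and an equality test lets a nested formula read them.

**Theorem 2.** *Verification of accurate sensing programs with two hypotheses against qualitative formulas is undecidable. This holds even if the formula uses a single test $\boldsymbol B(h=1)=r$, and all other tests are Boolean combinations of certainty tests and tests $\boldsymbol B(h=1)\ge r'$.*

*Proof.* Let $h\in\{0,1\}$, let the initial belief be uniform, and write $\rho=\boldsymbol B(h=1)/\boldsymbol B(h=0)$. Comparisons of $\rho$ with constants abbreviate the corresponding tests on $\boldsymbol B(h=1)$.

Given positive rationals $r_1,\dots,r_n$, take a small rational $c>0$. Define a sensor with $n+2$ outcomes whose likelihoods under $h=0$ and $h=1$ are

$$(c,cr_1),\ \dots,\ (c,cr_n),\quad(1-nc,\,0),\quad(0,\,1-c\textstyle\sum_j r_j).$$

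In both worlds it multiplies $\rho$ by each $r_j$ with positive probability. Its other outcomes make the agent certain.

Next we turn the machine into a nondeterministic system with two integer counters and no zero tests. Its *modes* and moves are as follows.

- Each instruction is a mode. Increments act as usual, and halting instructions loop.
- A test instruction $j$ on counter $i$ moves to either of two modes $yes_j$ and $no_j$. The first moves on to the zero branch. The second decrements $c_i$ and moves on to the other branch. Both may instead move to $probe_i$ without changing the counters.
- The mode $probe_i$ may decrement $c_{3-i}$ and stay, or move to a mode $end$, which loops.

Number the modes so that the initial one is 0. For $y>0$, let $\langle y\rangle$ be the unique element of $y\cdot5^{\mathbb Z}$ in $[1,5)$. Code mode $j$ with counters $c_1,c_2$ by

$$\rho=5^j\,\langle2^{c_1}3^{c_2}\rangle .$$

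Mode $j$ is recognized by the test $5^j\le\rho<5^{j+1}$. Cut $[1,5)$ into half-open cells at $\frac53,2,\frac52,3$. Each move multiplies $\rho$ by a rational that depends only on the move and on the cell containing $\langle\rho\rangle$. For each mode and cell, take a sensor as above that offers exactly the available moves. The program loops until the agent is certain, each time testing for the mode and cell and using the corresponding sensor.

Let $e$ be the number of the mode $end$. By unique factorization, $\rho=5^e$ holds exactly in that mode with $c_1=c_2=0$. Write $probe$, $yes$, $no$ and $halt$ for the disjunctions of the tests for the respective modes, and put

$$zero:=\mathbf P_{>0}\big[\mathbf X\,\mathbf P_{>0}[probe\ \mathbf U\ \rho=5^e]\big].$$

In a mode $yes_j$ or $no_j$ with nonnegative counters, $zero$ holds iff the counter tested by $j$ is zero. Now let

$$\Phi:=\mathbf P_{>0}\big[\big((yes\supset zero)\wedge(no\supset\neg zero)\big)\ \mathbf U\ halt\big].$$

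A path to $halt$ never enters a probe mode or a degenerate belief. By induction along such a path, it satisfies the left argument throughout iff it follows the computation of the machine. Hence $\mathcal P\models\Phi$ iff the machine halts. ∎

## 5 A Decidable Case

We now compute, by induction on a qualitative formula, the set of states of an odds chain that satisfy it. We first deal with bounded log-odds and then with the two ends of the line.

### 5.1 Backward Reachability on a Bounded Interval

Call a subset of $\mathbb R$ *simple* if it is a finite union of bounded half-open intervals. Its *components* are its maximal intervals.

**Lemma 2.** *Let $I_1,\dots,I_n$ be bounded half-open intervals, let $a_1,\dots,a_n$ be real numbers, and let $X_0$ be simple. Define*

$$X_{k+1}=X_k\cup\bigcup_{i=1}^n\big(I_i\cap(X_k-a_i)\big).$$

*Then $X_{k+1}=X_k$ for some $k$.*

*Proof.* We may assume $X_0\neq\emptyset$. All $X_k$ are simple and lie in one compact interval $C$. Say that a set *covers* $e^-$ if it contains $(e-\eta,e)$ for some $\eta>0$, and that it covers $e^+$ if it contains some $(e,e+\eta)$. A finite union of simple sets covers $e^\pm$ iff one of them does.

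Let $E$ be the finite set of endpoints of the $I_i$. The $X_k$ increase, so there is $k_0\ge1$ such that all $X_k$ with $k\ge k_0$ cover the same $e^\pm$ with $e\in E$. Let $d>0$ be the least length of a component of $X_{k_0}$.

*Step 1: for $k\ge k_0$, all components of $X_k$ have length at least $d$.* We use induction on $k$. The set $X_{k+1}$ arises from $X_k$ by adding nonempty pieces $I_i\cap(J-a_i)$, where $J$ is a component of $X_k$. If the piece is all of $J-a_i$, it has length at least $d$. Otherwise it shares an endpoint $e$ with $I_i$ and covers one of $e^\pm$. By the choice of $k_0$, so does $X_{k_0}$, and the piece meets a component of $X_{k_0}$. In both cases it lies in a component of length at least $d$.

*Step 2: new ends come from new ends.* A *right end* of $X_k$ is a point $r$ such that $X_k$ covers $r^-$ but not $r^+$. Call it *new at $k$* if $X_{k-1}$ does not cover $r^-$.

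Let $r$ be new at $k>k_0$. Then $r\notin E$. Some set $I_i\cap(X_{k-1}-a_i)$ covers $r^-$, so $r$ is interior to $I_i$ and $X_{k-1}$ covers $(r+a_i)^-$. The set $X_{k-1}$ does not cover $(r+a_i)^+$, since otherwise $X_k$ would cover $r^+$. The set $X_{k-2}$ does not cover $(r+a_i)^-$, since otherwise $X_{k-1}$ would cover $r^-$. Thus $r+a_i$ is a right end that is new at $k-1$.

*Step 3: new ends eventually stop appearing.* Suppose a right end is new at $N\ge k_0$. Step 2 gives a sequence $r_{k_0},\dots,r_N$ in which $r_k$ is new at $k$ and each difference $r_{k-1}-r_k$ is one of the $a_i$.

Cover $C$ by $m$ disjoint half-open *buckets* of length $d$. Suppose $r_j$ and $r_k$ share a bucket, with $j<k$. By Step 1, $X_{k-1}\supseteq X_j\supseteq[r_j-d,r_j)$. Since $X_{k-1}$ does not cover $r_k^-$, we have $r_k\notin(r_j-d,r_j]$, and hence $r_k>r_j$. So the terms in each bucket strictly increase.

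There are finitely many sums of at most $m$ of the $a_i$, with repetitions allowed. Let $\gamma>0$ be a lower bound on the absolute values of the nonzero ones. Every block of $m+1$ consecutive terms contains two in one bucket, and these differ by at least $\gamma$. A given bucket can serve at most $d/\gamma$ disjoint blocks in this way, because its terms increase. Therefore

$$N-k_0<(m+1)(md/\gamma+1).$$

The mirror argument applies to left ends. So for all large $k$, every end of $X_k$ is an end of $X_{k-1}$. The finite sets of ends then decrease and become constant. A simple set is determined by its ends. ∎

No arithmetic property of the $a_i$ is needed. The lemma fails if $X_0$ may be a single point, as an irrational rotation shows. This is why we need one-sided tests.

### 5.2 Regular Sets

Fix an odds chain. Let $L>0$ bound the absolute values of its steps, and put $K=|Q|L$. Let $H>0$ exceed the absolute values of all finite cell endpoints. A *window* is a set $W_M=Q\times[-M,M)$.

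For $x\ge H$, the successor $\sigma(q)$ and the set $A(q)$ of possible steps depend only on $q$. Iterating $\sigma$ leads from every $q$ to a cycle in fewer than $|Q|$ steps. Let $q$ lie on a cycle of length $\ell$. A *round* from $q$ is a sequence $a_0,\dots,a_{\ell-1}$ with $a_i\in A(\sigma^i(q))$, and its *weight* is its sum.

The set $S$ of weights is the same for all states of the cycle. It is finite, possibly empty, and contained in $[-K,K]$. Define

$$G=\begin{cases}g\mathbb Z&\text{if $S$ generates $g\mathbb Z$ with $g>0$,}\\ \mathbb R&\text{otherwise.}\end{cases}$$

For any $q\in Q$, let $G(q)$ be the group $G$ of the cycle that $q$ leads to. These notions describe the *upper* end of the line. We define them separately, in the same way, for the *lower* end $x\le-H$. All arguments for the lower end are mirror images, and we omit them.

**Definition 5.** A set $Z$ of states is *invariant above $b$* if $(q,x)\in Z\Leftrightarrow(q,x')\in Z$ whenever $x,x'\ge b$ and $x-x'\in G(q)$. It is *regular* if its part in each window is simple for each $q$, and if for some $b\ge H$ it is invariant above $b$ and below $-b$.

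A regular set is finitely represented by $b$, its part in $D$, and its part in a sufficiently large window. The sets of Lemma 1 are regular.

We will repeatedly use the following observation. Let $Z$ be invariant above $b\ge H$, let $q$ lie on a cycle of length $\ell$, and let $x\ge b+K$. Then every path of $i\le\ell$ steps from $(q,x)$ that avoids $D$ stays at or above $b$.

> (∗) Whether such a path ends in $Z$ depends only on its steps and on $x$ modulo $G(q)$. If $S\ne\emptyset$, it depends only on $i$ and on $x$ modulo $G(q)$.

The first claim is invariance. For the second, any two sequences of $i$ steps can be completed to rounds by the same further steps, so their sums differ by an element of $G(q)$.

From now on we allow sets of states as arguments of temporal operators.

**Lemma 3.** *The regular sets are effectively closed under Boolean operations, $\mathbf P_I[\mathbf X\,\cdot\,]$ and $\mathbf P_I[\,\cdot\,\mathbf U^{\le k}\,\cdot\,]$.*

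*Proof.* The Boolean case is clear. Call a function on states regular if it takes finitely many rational values and has regular level sets. The one-step expectation of a regular function $\phi$ is regular. Indeed, on each cell it is a fixed rational combination of constants and translates of $\phi(q',\cdot)$, and $G(\sigma(q))=G(q)$. The probabilities of the two trace formulas arise from indicator functions by finitely many such expectations and case distinctions over regular sets. ∎

### 5.3 Unbounded Until

Fix regular sets $Z_1,Z_2$. Let $R$ be the set of states from which $Z_1\mathbf UZ_2$ has positive probability.

**Lemma 4.** *The set $R$ is regular and computable. For each $M$ there is a $k$ such that every state of $R\cap(W_M\cup D)$ has a path to $Z_2$ of length at most $k$.*

*Proof.* Compute $R\cap D$ by graph search. Let $T$ consist of the states outside $D$ that are in $Z_2$, or are in $Z_1$ and have a transition into $R\cap D$. By Lemma 3, $T$ is regular. Call a finite path *good* if it ends in $T$ and all its earlier states lie in $Z_1$. Then $R\setminus D$ is the set of states that have a good path. Choose $b\ge H$ so that $Z_1$ and $T$ are invariant above $b$ and below $-b$.

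*Step 1: if $M\ge b+2K$, every state of $R\cap W_M$ has a good path inside $W_{M+3K}$.* Take a good path, and consider a maximal segment on which the log-odds are at least $M$. The segment starts below $M+L$. If it ends before its control state is on a cycle, it stays below $M+K$ and we leave it alone. Otherwise it consists of:

- fewer than $|Q|$ steps, leading to a state $(q,x)$ with $q$ on a cycle of length $\ell$ and $M\le x<M+K$;
- some rounds, leading to $(q,y)$;
- fewer than $\ell$ further steps.

If the whole path ends in this segment, delete the rounds. The result is good by (∗), and the segment now stays below $M+2K$.

Otherwise the next state lies below $M$, so $M\le y<M+K$. We reorder the rounds. When the current position is below $y$, take an unused round of positive weight. When it is above $y$, take one of negative weight. When it equals $y$, take any unused round, if one is left. This is possible because the unused weights sum to $y$ minus the current position.

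All positions between rounds now lie in $[M-K,M+2K)$ and are congruent to $x$ modulo $G(q)$. Since $M-K\ge b+K$, observation (∗) shows that the rounds can still be executed and stay in $Z_1$. The new segment has the same last state and stays in $[b,M+3K)$. Treating every upper and lower segment in this way proves the claim.

*Step 2: windows.* Place the $|Q|$ intervals of $W_{M+3K}$ on one line, separated by gaps longer than $L$. Apply Lemma 2 with $X_0=T\cap W_{M+3K}$. The guards $I_i$ are the components of the intersections of cells with $Z_1\cap W_{M+3K}$, each paired with each step of its cell.

Then $X_k$ is the set of states with a good path of length at most $k$ inside $W_{M+3K}$. We compute these sets until they stabilize. By Step 1, the result agrees with $R$ on $W_M$. So $R\cap W_M$ is simple and computable for every $M$. Every state of $T$ or $R\cap D$ reaches $Z_2$ within $|D|+1$ steps, which gives the bound on path lengths.

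*Step 3: invariance on cycles.* Put $M=b+2K$, and let $q$ lie on a cycle with length $\ell$, weights $S$ and group $G$. Call $x\ge M$ *quick* if $(q,x)$ has a good path of fewer than $\ell$ steps. Call it *free* if it is not quick, $S\neq\emptyset$, and the rounds from $(q,x)$ stay in $Z_1$. By (∗), both properties depend only on $x$ modulo $G$. If $x$ has neither, then $(q,x)\notin R$.

Let $S^*$ be the additive monoid generated by $S$, and define the computable simple set

$$Y=\{y\in[M,M+K): y\text{ is free and }(q,y)\in R\}.$$

We claim that for free $x$,

$$(q,x)\in R\iff x\in Y-S^*. \tag{1}$$

A good path from a free position must complete a round. If the round ends at or above $M$, it ends at a free position again. The path is finite, so some round ends below $M$, and the first such round starts in $Y$. This proves one direction.

Conversely, suppose that adding some weights to $x$ gives $y\in Y$. Execute the rounds of nonnegative weight first. All positions between rounds are then at least $\min(x,y)\ge M$, and hence free. So the path stays in $Z_1$ and reaches $(q,y)\in R$. This proves (1).

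If $Y=\emptyset$, then for $x\ge M$ we have $(q,x)\in R$ iff $x$ is quick, which is an invariant condition.

If $Y\ne\emptyset$, the argument above shows that $S$ contains a negative weight $-v$. There is a finite $S_0\subseteq S^*$ with

$$Y-S_0+v\mathbb Z=Y+G. \tag{2}$$

To see this, suppose first that $G=g\mathbb Z$. The image of $S^*$ in the finite group $g\mathbb Z/v\mathbb Z$ is a generating submonoid, so it is the whole group, and (2) follows. Otherwise some $s\in S$ has $s/v$ irrational. Its nonnegative multiples are dense modulo $v$, and $Y$ contains an open interval. So finitely many of the corresponding translates of $Y$ cover $\mathbb R/v\mathbb Z$. In both cases we can find $S_0$ by search.

Let $x\ge M$ exceed all elements of $Y-S_0$. If $x\in Y+G$, then $x$ is free, and (2) gives $x=y-s+jv$ with $y\in Y$, $s\in S_0$ and $j\ge0$. Hence $x\in Y-S^*$. Conversely, $Y-S^*\subseteq Y+G$. By (1), for such $x$ we have $(q,x)\in R$ iff $x$ is quick or $x\in Y+G$. This condition is invariant.

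*Step 4: the other control states.* For $x\ge H$, the state $(q,x)$ is in $R$ iff it is in $T$, or it is in $Z_1$ and $(\sigma(q),x+a)\in R$ for some $a\in A(q)$. Induction on the distance from $q$ to its cycle gives a computable level above which $R$ is invariant. Step 2 then supplies the finite representation of $R$. ∎

It remains to recognize probability one. A run may always be able to reach $Z_2$ and still fail to do so, because its log-odds drift to infinity.

Put $V=Z_1\setminus Z_2$, and choose $b\ge H$ so that $V$ is invariant above $b$ and below $-b$. Call an upper cycle *escaping* if none of its outcomes leads to $D$ and the expected weight of a round is positive. This expectation lies in $\Lambda$, so its sign is decidable.

For $t\ge0$, let $Esc_t$ contain the states $(q,x)$ such that $q$ is on an escaping cycle, $x\ge b+K+t$, and the rounds from $(q,x)$ stay in $V$. Let it also contain the corresponding states of the lower end, where the expected weight must be negative. By (∗), $Esc_t$ is regular and computable for $t\in\Lambda$.

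**Lemma 5.**

1. *For every $t$ and every starting state, almost every run that stays in $R\setminus Z_2$ forever visits $Esc_t$.*
2. *There is a computable $\lambda>0$ such that, from any state of $Esc_t$, the probability of ever leaving $V$ is at most $e^{-\lambda t}$. From any state of $Esc_0$ it is less than 1.*

*Proof.* (1) Fix $M\in\mathbb N$. By Lemma 4, from every state of $R\cap(W_M\cup D)$ the set $Z_2$ is reached within $k$ steps with probability at least $p^k$, where $p$ is the least outcome probability. So almost no run that stays in $R\setminus Z_2$ visits $W_M\cup D$ infinitely often.

This holds for all $M$, and steps are bounded. Hence on almost every such run the log-odds tend to $+\infty$ or to $-\infty$, say the former. From some time on, the run stays above $H$ and follows one upper cycle.

There are only countably many possibilities for this time and the state at it, and we fix one. As long as the run stays above $H$, its outcomes are drawn independently from the distributions of the cycle. If some outcome leads to $D$, avoiding it forever has probability zero. If none does, the weights of successive rounds are independent, identically distributed and bounded. Their sums tend to $+\infty$ with probability zero unless their mean is positive, by the law of large numbers and the recurrence of one-dimensional walks with mean zero.

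So, up to a null set, the cycle is escaping. Since $R\setminus Z_2\subseteq V$, observation (∗) puts all sufficiently late states of the run in $Esc_t$.

(2) Let $s$ be the random weight of a round of an escaping upper cycle. Since $\mathbb E s>0$, all small rationals $\lambda>0$ satisfy $\mathbb E e^{-\lambda s}\le1$. This is an inequality between algebraic numbers, so we can find one $\lambda$ that works for all escaping cycles, with signs reversed at the lower end.

For independent copies $s_1,s_2,\dots$ of $s$, the sequence $e^{-\lambda(s_1+\dots+s_j)}$ is a nonnegative supermartingale. By the maximal inequality, some partial sum falls below $-t$ with probability at most $e^{-\lambda t}$. If none does, a run from $Esc_t$ stays in $V$ by (∗).

Finally, from $Esc_0$ a sufficiently long sequence of rounds of positive weight leads through $V$ to $Esc_1$, where the bound is less than 1. ∎

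### 5.4 The Decision Procedure

**Theorem 3.** *Let $\mathcal P$ be a sensing program with two hypotheses, not necessarily accurate.*

1. *Given a qualitative formula $\Phi$ such that $(\mathcal P,\Phi)$ is one-sided, it is decidable whether $\mathcal P\models\Phi$.*
2. *Given qualitative formulas $\Phi_1,\Phi_2$ such that $(\mathcal P,\Phi_1\wedge\Phi_2)$ is one-sided, and a rational $\varepsilon>0$, the probability of $\Phi_1\mathbf U\Phi_2$ can be computed to within $\varepsilon$ for each type of real world.*

*Proof.* (1) For each odds chain of Lemma 1, we compute the regular set of states satisfying each subformula, and then check the initial state. Lemma 3 handles every operator except unbounded until. For $Z_1\mathbf UZ_2$, we must find the states where its probability is 0 and those where it is 1. The former are the complement $\overline R$ of $R$, which Lemma 4 provides.

We claim that $Z_1\mathbf UZ_2$ has probability less than 1 exactly on

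$$\mathbf P_{>0}\big[V\ \mathbf U\ (\overline R\cup Esc_0)\big].$$

If a path through $V$ leads to $\overline R$ or to $Esc_0$, then $Z_1\mathbf UZ_2$ fails with positive probability, by the definition of $R$ or by Lemma 5(2). Suppose there is no such path. Then every run remains in $R\setminus Z_2\subseteq V$ and avoids $Esc_0$ until it reaches $Z_2$. By Lemma 5(1), it does reach $Z_2$ almost surely. This proves the claim, and a second application of Lemma 4 computes the set.

(2) Compute the sets $Z_1,Z_2$ defined by $\Phi_1,\Phi_2$, and choose $t$ with $e^{-\lambda t}<\varepsilon/2$. Unfold the chain, stopping each path at its first visit to $Z_2\cup\overline R\cup Esc_t$. By Lemma 5(1), at some finite depth the unstopped paths have total probability below $\varepsilon/2$. Output the total probability of the paths stopped in $Z_2$. The paths stopped in $\overline R$ contribute nothing to the true probability, and by Lemma 5(2) those stopped in $Esc_t$ contribute less than $\varepsilon/2$. ∎

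The proof also accommodates some physical actions. Call a ground action *exact and local* if, in both $\Sigma$ and $\Sigma'$, it has one outcome and gives each fluent either its old value or a constant, depending on finitely many fluent sentences. These are the noise-free ground actions of the local-effect format used by Liu and Lakemeyer.

**Corollary 1.** *Theorem 3 remains true if the deterministic program may also use exact and local actions, provided the tests satisfy Definition 3, with one numbering of the hypotheses, for every pair of valuations into which these actions can transform the two hypotheses.*

*Proof.* Each fluent always holds its initial value or one of finitely many constants. Record in the control state which of these it is, for the real world and for each hypothesis. A real world matters only through the effect and likelihood contexts that it satisfies under each such record, so there are again finitely many computable types. A physical action updates the records deterministically and has step 0, and sensing leaves the records unchanged. We thus obtain odds chains as in Lemma 1. ∎

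For the program in Table 1, $\Gamma$ is generated by $\log2$ and $\log3$. The only threshold in $\Gamma$ is $x=0$, and its tie is broken upward. So Theorem 3 applies to **P1** and **P2**, and both hold. For **P1**, at most five outcomes in favour of the leading cupboard end the loop.

For **P2**, outcomes against the leading cupboard halve the odds on $[1,3)$ and triple them on $[\frac12,1)$. On log-odds this is an irrational rotation, so the odds can reach the interval $[\frac{37.5}{32},\frac{38}{32})$. Four doublings keep them below 19, and a fifth gives a belief above $0.974$. With $0.975$ in place of $0.974$ the property fails, since the odds never reach 38.

## 6 Related Work

Our framework is that of Liu and Lakemeyer (2022), whose journal version is Liu and Lakemeyer (2025). Their decidable case restricts the property and leaves the program free. Ours restricts the program and the tests, and allows an unbounded horizon and nesting. Lang and Zanuttini (2015) verify propositional probabilistic knowledge-based programs over a finite horizon. Van der Meyden and Patra (2015) prove that reaching a belief threshold is undecidable in partially observed Markov chains. Like Liu and Lakemeyer, they reduce from probabilistic automata and use a changing hidden state. Theorems 1 and 2 use a constant hidden state with three and two values, respectively.

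A constant hidden state also defines multiple-environment MDPs (Raskin and Sankur 2014). Bordais and Raskin (2026) approximate their values under a prior, and Fijalkow et al. (2026) approximate reachability values for the larger class of posterior-deterministic POMDPs. These results concern optimal strategies for objectives on states, and they hold for any number of hidden values. In our problem both the controller and the property branch on the numerical belief, and the number of hidden values decides whether an algorithm exists.

If $\Gamma$ is cyclic, the reachable part of an odds chain is a probabilistic one-counter automaton. For these, qualitative PCTL is decidable by the results of Esparza, Kučera and Mayr (2006) on pushdown systems. We follow their plan of finding a class of sets closed under the operators. The new case in Theorem 3 is that of dense $\Gamma$, of arbitrary rank. The use of a uniform path bound in Lemma 5 and the approximation by unfolding follow the theory of decisive Markov chains (Abdulla, Ben Henda and Mayr 2007). The reordering in Lemma 4 is the one-dimensional Steinitz lemma.

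The systems in Lemma 2 are nondeterministic interval translation maps. Boshernitzan and Kornfeld (1995) showed that the iterated images of such a map can shrink forever, so the decreasing counterpart of our iteration need not terminate. Finiteness arguments based on the few points where intervals are cut are familiar from systems of isometries, where every translation can be reversed (Gaboriau, Levitt and Paulin 1994). We are not aware of a statement of Lemma 2 for irreversible systems. Ghahremani, Kelmendi and Ouaknine (2023) decide point and interval reachability for injective piecewise affine maps with two pieces. Lemma 2 gives reachability of half-open intervals for any number of pieces, without injectivity or determinism, but only for pieces $\rho\mapsto r\rho$ on half-open intervals bounded away from 0 and $\infty$.

In Theorem 2, checking a guessed zero test on a side branch is a standard device for branching-time logics (see Esparza 1997). Storing counters by irrational rotations is known from timed automata with irrational constants (Miller 2000).

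## 7 Conclusion

Sensing alone makes the verification of deterministic belief programs undecidable once there are three hypotheses. With two hypotheses and one-sided tests, qualitative properties of any nesting depth are decidable, even if the agent's sensor model is wrong. A single equality test destroys this result.

Several questions remain. We have not determined the complexity of the procedure, and it does not compare the probability of an unbounded until exactly with a bound strictly between 0 and 1. We have not treated programs with nondeterministic choice. Finally, Theorem 2 uses nesting. Without nesting, the two-hypothesis problem with equality tests contains point-to-point reachability for rational piecewise maps $\rho\mapsto r_i\rho$, by the sensor construction in that proof. We do not know whether this problem is decidable.
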